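# On the Value of Kernel Design for Regularized Non-Causal System Identification: One Estimator Is Minimax in Output Error, up to a Logarithm, on Every All-Pass Invariant Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel design turns prior knowledge about a system into an estimator, and we ask how much accuracy can be gained in this way. We consider scalar, possibly non-causal systems, white Gaussian noise of known variance $\sigma^2$, an arbitrary input that vanishes outside a record of length $N$, and the squared output error on that record. One family of non-causal simulation-induced kernels is tuned by a BIC-type criterion, without prior knowledge. We prove that the resulting estimator has risk at most $C(R+\sigma^2)\log N$ on every class of systems that is invariant under all-pass filtering of free responses. Here $R$ is the minimax risk of the class over all estimators and $C$ is an absolute constant. Such classes include the unit balls of the standard causal kernels and classes defined by Hankel singular values, pole regions or residue magnitudes. Under shift invariance alone, the same bound holds against the best fixed kernel, with the signal-to-noise ratio entering the logarithm. Both results extend to multiplicative uncertainty around a rational nominal model, at a cost proportional to its order. The factor $\log N$ cannot be removed in general. The tuning requires a global non-convex minimization.

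## 1 Introduction

Linear system identification has two main approaches. The prediction error method (PEM) fits a rational model and selects its order from the data [2]. The kernel-based regularization method (KRM) estimates the impulse response under a penalty given by a kernel, which carries the prior knowledge [3, 4]. The success of KRM in simulations has led to many kernels and to general methods for designing them. One method is the simulation-induced construction of Chen [5], which combines a nominal model with a multiplicative uncertainty.

Motivated by inverse model control [6], Fang and Chen [1] extended this construction to non-causal systems. They asked which guidelines a kernel should follow, how to design one systematically, and whether existing kernels can be improved. Their non-causal simulation-induced (NCSI) kernels outperformed earlier ones in simulations. This leaves open whether another design could do much better still, and how much any design can gain over a method that has no prior knowledge.

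To our knowledge, the available theory does not answer these questions. Asymptotic analyses of KRM, such as [7, 8, 9], treat given kernel families at a fixed model order. The closest statistical results concern directly observed signals. Juditsky and Nemirovski [10] compete with unknown time-invariant filters, and Ostrovskii [11] obtains near-minimax rates for signals that obey an unknown linear recurrence. Their estimators are tractable, but their guarantees do not cover general inputs or general classes of systems.

In this paper, we compare one NCSI estimator with all its competitors at once. The loss is the output error on the record, and the noise is white and Gaussian with known variance. The input is arbitrary inside the record and zero outside it; the latter restriction can be dropped if boundary transients are also fitted. In contrast with [1], the contributions are the following. The bounds in (i) and (ii) also contain an additive term proportional to $\sigma^2$ and to the order of the nominal model.

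(i) On every all-pass invariant class, the estimator is within a factor $C\log N$ of the minimax risk over all estimators, including those designed with full knowledge of the class (Theorem 3.1).

(ii) For each system, it satisfies an oracle inequality against every kernel, in which the kernel's bias is summed over shifted responses (Theorem 3.2). Up to a logarithm of $N$ and the signal-to-noise ratio, it therefore matches the best fixed kernel on every shift invariant class. It likewise matches the Bayes estimator when the system is drawn from the NCSI-TC or NCSI-DC prior of [1].

(iii) For sufficiently exciting inputs, such as an impulse, no estimator can avoid the logarithm (Theorem 3.3).

The proofs build on several earlier ideas. Applying the Borsuk–Ulam theorem to finite Blaschke products goes back to Fisher and Micchelli [12]. The description of unweighted $H^2$ rational approximation by all-pass filters, and its topological max–min form, are found in [13, 14]. The use of the Johnson–Lindenstrauss lemma to relate entropy and nonlinear widths appears in [15]. The model selection step follows [16]. What is new here is the comparison of rational models with statistical risks, uniformly over inputs and classes.

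Section 2 states the problem. Section 3 presents the estimator and the results, Section 4 discusses them, and Section 5 concludes. The proofs are in the appendix.

## 2 Background and Problem Statement

Throughout, $C$ denotes a positive absolute constant that may change from line to line. The norm $\|\cdot\|$ is the Euclidean or $\ell_2$ norm, and $\mathbb N=\{0,1,\dots\}$.

### 2.1 Non-Causal System Identification

The data are generated by

$$y(t)=\sum_{k\in\mathbb Z}g(k)u(t-k)+v(t),\qquad t=1,\dots,N,\tag{1}$$

which we write as $Y=\Psi g+V$. The unknown impulse response $g$ belongs to $\ell_2(\mathbb Z)$, so all BIBO stable systems are included.

**Assumption 2.1.** We have $N\ge2$. The noise samples are independent $\mathcal N(0,\sigma^2)$ with known $\sigma>0$. The input is known, and $u(t)=0$ for $t\notin\{1,\dots,N\}$.

No excitation condition is imposed. The risk of an estimator $\hat g$ is

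$$\mathcal R(\hat g,g)=\mathbb E\|\Psi(\hat g-g)\|^2 .$$

We split $g$ into the halves $g_+=(g(0),g(1),\dots)$ and $g_-=(g(-1),g(-2),\dots)$. The maps $E_\pm:\ell_2(\mathbb N)\to\ell_2(\mathbb Z)$ put a half back in place, so that $g=E_+g_++E_-g_-$. A one-sided sequence $h$ is identified with $h(z)=\sum_jh_jz^j$. The backward shift $S$ is defined by $(Sh)_j=h_{j+1}$.

### 2.2 Kernel-Based Regularization and the NCSI Kernel

For a kernel with matrix $K$, KRM returns

$$\hat g_K=K\Psi^T(\Psi K\Psi^T+\sigma^2I)^{-1}Y.\tag{2}$$

The NCSI kernel of [1] is

$$k^{\rm NCSI}(t,t')=\sum_{k\in\mathbb Z}b^2(k)\,g_0(t-k)\,g_0(t'-k).\tag{3}$$

Here $g_0$ is the impulse response of a stable, rational, possibly non-causal nominal model $G_0(q)$, with $q$ the forward shift. The sequence $b$ describes the uncertainty.

### 2.3 Problem Statement

Prior knowledge is a class $\mathcal C\subset\ell_2(\mathbb Z)$ known to contain $g$. Its two benchmarks are

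$$R^{\rm all}(\mathcal C)=\inf_F\sup_{g\in\mathcal C}\mathbb E\|F(Y)-\Psi g\|^2,$$

$$R^{\rm lin}(\mathcal C)=\inf_{L\in\mathbb R^{N\times N}}\sup_{g\in\mathcal C}\Big\{\|(I-L)\Psi g\|^2+\sigma^2\|L\|_F^2\Big\},$$

where $F$ ranges over all measurable maps. No fixed kernel has a worst-case risk below $R^{\rm lin}$. No kernel, however it is tuned from the data, has a worst-case risk below $R^{\rm all}$. We ask:

1) can one NCSI estimator approach these benchmarks without being told $\mathcal C$;

2) for which kinds of prior knowledge is this possible;

3) what loss is unavoidable?

## 3 A Universal NCSI Estimator

### 3.1 Invariant Prior Knowledge

Some restriction on $\mathcal C$ is necessary, since the class $\{g\}$ reveals the system. We use the fact that most prior knowledge concerns the dynamics and is insensitive to when, or with what phases, the modes are excited.

Let $\mathcal B_d$ be the set of stable all-pass filters of degree at most $d$ with real coefficients:

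$$B(z)=\pm\prod_{j=1}^m\frac{z-p_j}{1-\bar p_jz}=\sum_{k\ge0}\beta_kz^k,\qquad m\le d,\quad |p_j|<1 .$$

Put $B(S)=\sum_k\beta_kS^k$. This operator maps the mode $(p^t)_{t\ge0}$ to $B(p)(p^t)_{t\ge0}$. It keeps the pole and does not increase the magnitude of the residue.

**Definition 3.1.** For $\iota\in\{+,-\}$ and $k\in\mathbb N$, the response $T_{\iota,k}f=E_\iota S^kf_\iota$ is called a *restart* of $f$. A nonempty class $\mathcal D\subset\ell_2(\mathbb Z)$ is

- *shift invariant* if it contains all restarts of its members;
- *all-pass invariant* if it contains $\lambda E_\iota B(S)f_\iota$ for all $f\in\mathcal D$, $\iota\in\{+,-\}$, $\lambda\in[0,1]$ and $B\in\bigcup_d\mathcal B_d$.

Taking $B=z^k$ shows that the second property implies the first. Both are preserved by unions and by nonempty intersections. Neither requires convexity.

**Example 3.1.** The following classes are all-pass invariant.

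(a) Balls in the reproducing kernel Hilbert space (RKHS) of a stable kernel that has no coupling between the halves and whose diagonal blocks satisfy $SK_\pm S^T\preceq K_\pm$. Indeed, $S$ is then a contraction on the RKHS of each block, and so is $B(S)$ by von Neumann's inequality. The blocks may be TC, DC or stable spline kernels, non-increasing diagonal kernels, or sums of these.

(b) Classes defined by upper bounds on the Hankel singular values of $f_\pm$, for example on the rank or the nuclear norm. The Hankel matrix of $B(S)h$ is that of $h$ multiplied by the contraction $B(S)$.

(c) Responses whose halves are finite sums $\sum_jc_jp_j^t$, with poles in a prescribed set and upper bounds on the $|c_j|$.

Non-increasing decay envelopes, $\ell_1$ bounds, positivity and complete monotonicity of the halves define shift invariant classes.

We also allow multiplicative uncertainty, which couples the halves. For $n\ge1$, let $\mathcal A_n$ be the set of real polynomials $A$ of degree at most $n$ with $A(0)=1$ and no zeros in $|z|\le1$. For $A\in\mathcal A_n$ define the real vector spaces

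$$\mathcal K_{n,A}=\{p/A:\deg p<n\},\qquad \mathcal U_{n,A}=\{g:\ g_+,g_-\in\mathcal K_{n,A}\}.$$

The space $\mathcal K_{n,A}$ has dimension $n$ and is $S$-invariant. We call $w$ a *nominal response of order $r$* if $w\in\mathcal U_{r,A}$ for some $A\in\mathcal A_r$. The unit impulse has order 1, and a nominal model of [1] with $m$ states has order $m+1$.

Our results concern the classes

$$\mathcal C=w*\mathcal D=\{w*f:\ f\in\mathcal D\}.\tag{4}$$

Suppose that $b^2$ is non-increasing along each half. By Example 3.1(a), the unit ball of the kernel (3) then has the form (4), with $w=g_0$ and $\mathcal D$ all-pass invariant.

### 3.2 The Estimator

For $\eta=(n,A,c)$ with $n\ge1$, $A\in\mathcal A_n$ and $c>0$, let $k_\eta$ be the kernel (3) with

$$G_0(q)=\frac1{A(q^{-1})A(q)},\qquad b^2(k)=\begin{cases}c,&-n\le k<n,\\0,&\text{otherwise.}\end{cases}\tag{5}$$

The poles of $G_0$ are mirrored in the unit circle.

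**Lemma 3.1.** The RKHS of $k_\eta$ is $\mathcal U_{n,A}$. Moreover, $\mathcal U_{r,A}*\mathcal U_{n,A'}\subset\mathcal U_{r+n,AA'}$.

Let $\hat g_\eta$ be the estimate (2) for $k_\eta$, and let

$$J(\eta)=\|Y-\Psi\hat g_\eta\|^2+\kappa\sigma^2n\log N,\tag{6}$$

where $\kappa$ is an absolute constant fixed in Appendix A.3. Our estimator is $\hat g=\hat g_{\hat\eta}$, where $\hat\eta$ is any measurable choice with $J(\hat\eta)\le\inf J+\sigma^2$. Such a choice exists because $J$ is continuous in $(A,c)$, so the infimum can be taken over a countable set. The estimator uses only $Y$, $u$ and $\sigma$.

Define the approximation error

$$\rho_n(g)=\inf_{A\in\mathcal A_n}\operatorname{dist}(\Psi g,\Psi\mathcal U_{n,A}),$$

which is non-increasing in $n$.

**Lemma 3.2.** Under Assumption 2.1, for all $g\in\ell_2(\mathbb Z)$ and $n\ge1$,

$$\mathcal R(\hat g,g)\le3\rho_n^2(g)+C\sigma^2n\log N .$$

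This is a model selection bound of the usual kind. The main task is to show that $\rho_n(g)$ is small, for a suitably small $n$, whenever some other estimator does well.

### 3.3 Comparison with All Estimators

**Theorem 3.1.** Let Assumption 2.1 hold. Let $\mathcal C=w*\mathcal D$, where $w$ is a nominal response of order $r$ and $\mathcal D$ is all-pass invariant. Then

$$\sup_{g\in\mathcal C}\mathcal R(\hat g,g)\le C\big(R^{\rm all}(\mathcal C)+r\sigma^2\big)\log N.\tag{7}$$

Moreover, with $\Phi(\mathcal C)=\sup_{g\in\mathcal C}\min_{n\ge1}\{\rho_n^2(g)+\sigma^2n\}$,

$$C^{-1}\Phi(\mathcal C)-r\sigma^2\ \le\ R^{\rm all}(\mathcal C)\ \le\ C\,\Phi(\mathcal C)\log N.\tag{8}$$

The constant depends neither on the input nor on $w$ or $\mathcal D$. In particular, poles may lie arbitrarily close to the unit circle. Since $R^{\rm all}$ increases with the class, (7) also holds for any union of such classes with the same $r$. This covers an unknown nominal model.

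The idea of the proof is as follows. If no rational model of order about $d$ fits $g$, then the all-pass filtered versions of $g$ produce an antipodally symmetric image of a $d$-dimensional sphere that stays away from the origin. Such a set contains exponentially many well separated directions. By invariance, all of them occur in the class, which makes the class hard for every estimator.

### 3.4 Comparison with All Kernels

The next result needs no class at all.

**Theorem 3.2.** Let Assumption 2.1 hold. Let $g=w*f$, where $w$ is a nominal response of order $r$ and $f\in\ell_2(\mathbb Z)$. For any $L\in\mathbb R^{N\times N}$, put

$$y_{\iota,k}=\Psi(w*T_{\iota,k}f),\qquad\varepsilon_{\iota,k}=\min\{\|(I-L)y_{\iota,k}\|,\ \|y_{\iota,k}\|\}.$$

Then

$$\mathcal R(\hat g,g)\le C\sum_{\iota=\pm}\sum_{k\ge0}\frac{\varepsilon_{\iota,k}^2}{k+1}+C\sigma^2\big(r+\|L\|_F^2\big)\log N.\tag{9}$$

If $LY=\Psi\hat g_K$ for a kernel $K$, then $\sigma^2\|L\|_F^2$ is the variance of that kernel estimator, and $\varepsilon_{\iota,k}$ is its bias at a restarted response.

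**Corollary 3.1.** Let Assumption 2.1 hold. Let $\mathcal C=w*\mathcal D$ with $w$ of order $r$ and $\mathcal D$ shift invariant. Suppose that $\|w*u\|_1^2\|f\|^2\le s\sigma^2$ for all $f\in\mathcal D$. Then

$$\sup_{g\in\mathcal C}\mathcal R(\hat g,g)\le C\big(R^{\rm lin}(\mathcal C)+r\sigma^2\big)\log(N+s).$$

The number $s$ bounds a signal-to-noise ratio. If it is polynomial in $N$, the factor is of order $\log N$.

We next consider the case most favorable to KRM, in which the kernel is the true covariance.

**Corollary 3.2.** Let Assumption 2.1 hold. Let $g=w*f$, where $w$ has order $r$ and $f$ is zero mean Gaussian, independent of the noise, with covariance $K$. Suppose that $\operatorname{tr}K<\infty$, that $\|w*u\|_1^2\operatorname{tr}K\le s\sigma^2$, and that for some $\gamma\ge1$,

$$T_{\iota,k}KT_{\iota,k}^T\preceq\gamma K\quad\text{for all }\iota,k.$$

Let $R^{\rm Bayes}$ be the average risk of KRM with the covariance of $g$ as its kernel. Then

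$$\mathbb E_g\,\mathcal R(\hat g,g)\le C\big(\gamma R^{\rm Bayes}+r\sigma^2\big)\log(N+s).$$

The NCSI-TC and NCSI-DC kernels of [1] satisfy the covariance condition with $\gamma=1$ and $r=3$, for all values of their hyper-parameters. The NCSI-FO kernel satisfies it with $r=3$ and $\gamma=\max\{1,b^2(1)/b^2(0)\}$. The block diagonal TC kernel of [6] satisfies it with $\gamma=r=1$.

### 3.5 The Logarithm Is Necessary

Let $\mathcal F_M$ be the space of causal responses $e^{-t/M}h(t)$, $t\ge0$, where $h$ has period $M$.

**Theorem 3.3.** Let Assumption 2.1 hold. Suppose that, for some $\alpha>0$ and $\chi\ge1$,

$$\alpha\|g\|^2\le\|\Psi g\|^2\le\chi\alpha\|g\|^2\quad\text{for all }g\in\mathcal F_M .$$

Let $1\le d\le M/8$ be an integer. For every estimator $F$ there is an all-pass invariant class $\mathcal C$ with $R^{\rm all}(\mathcal C)\le R^{\rm lin}(\mathcal C)\le2d\sigma^2$ and

$$\sup_{g\in\mathcal C}\mathbb E\|F(Y)-\Psi g\|^2\ge\frac{d\sigma^2}{C\chi}\log\frac Md .$$

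For a unit impulse at $t=1$, the hypothesis holds with $M=N$ and $\chi=1$, and the class can be chosen with $\|g\|^2\le N\sigma^2$ on $\mathcal C$.

Thus the order of the logarithm in (7) and in Corollary 3.1 cannot be improved uniformly over inputs and classes, by this or any other estimator.

**Remark 3.1.** The invariance hypotheses cannot simply be dropped. Take the impulse input and the causal responses of length $N$ with $\|g\|^2\le N\sigma^2$. By the standard minimax bound for a Euclidean ball, every estimator has risk at least $N\sigma^2/C$ at one of them. However, $R^{\rm lin}(\{g\})\le\sigma^2$, so Corollary 3.1 fails without invariance. Also, the restarts of $g$ form a shift invariant class with at most $N+1$ elements, on which least squares has risk at most $C\sigma^2\log N$. So shift invariance alone is not enough for (7).

### 3.6 Inputs That Extend Beyond the Record

In inverse model control, $u=P(q)y_0$ is the response of a stable plant and need not vanish after time $N$. Such inputs are handled by also fitting the transients at both ends of the record. Let

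$$\mathcal E_{n,A}=\{(e_{t-1}+e'_{N-t})_{t=1}^N:\ e,e'\in\mathcal K_{n,A}\}.$$

**Proposition 3.1.** In Assumption 2.1, allow any $u\in\ell_1(\mathbb Z)$. Let $\hat x$ be a measurable choice that minimizes $\|Y-x\|^2+\kappa\sigma^2n\log N$ to within $\sigma^2$ over $n\ge1$, $A\in\mathcal A_n$ and $x\in\Psi\mathcal U_{n,A}+\mathcal E_{n,A}$. For a suitable absolute constant $\kappa$, the bounds (7) and (9) and Corollaries 3.1 and 3.2 hold with $\mathbb E\|\hat x-\Psi g\|^2$ in place of $\mathcal R(\hat g,g)$.

## 4 Observations and Take-Home Messages

Within the setting above, the results have three consequences.

- The NCSI framework is rich enough. On the all-pass invariant classes (4), no other design improves on the subfamily (5) by more than the factor in (7). Mirrored nominal poles suffice even when the true poles are not mirrored.
- The worst-case advantage of KRM over PEM on these classes is at most logarithmic, apart from the term $r\sigma^2$. As $c\to\infty$, criterion (6) becomes output-error PEM with a BIC-type penalty, and the proofs apply to that estimator unchanged.
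- The guideline of mimicking the optimal kernel $gg^T$ [1, 4] has an attainable version. The performance of $gg^T$ itself cannot be reached from data, by Remark 3.1. The performance of a kernel that also fits the restarts of $g$ can be reached, in the sense of (9).

The results also have limits. They concern the output error on the record, not the impulse response in unexcited directions. They use criterion (6), and we make no claim for tuning (5) by marginal likelihood. We give no efficient algorithm for minimizing (6). The constants are not optimized, and a factor $C\log N$ matters on short records, so there is no conflict with the simulation gains reported in [1].

## 5 Conclusion

We studied how much kernel design can gain from prior knowledge, for output error under white Gaussian noise. A single NCSI estimator is minimax up to a logarithm and a noise-level term on every all-pass invariant class. On shift invariant classes it matches the best fixed kernel in a similar sense. The logarithm is the unavoidable price of not knowing the class. It remains open whether marginal likelihood tuning, or a polynomial-time algorithm, can give the same guarantee for arbitrary inputs.

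## Appendix

### A.1 Results Used from the Literature

Let $\mathbb S^m$ be the unit sphere of $\mathbb R^{m+1}$.

**(BU)** Every continuous odd map from $\mathbb S^m$ to $\mathbb R^k$ with $k\le m$ has a zero (Borsuk–Ulam).

**(CF)** Let $x\in\mathbb C^{d+1}\setminus\{0\}$. Among the bounded analytic functions on the unit disk whose first $d+1$ Taylor coefficients are $x$, exactly one has the least supremum norm $\nu(x)$. It equals $\nu(x)$ times a Blaschke product of degree at most $d$, including a unimodular constant (Carathéodory–Fejér; see [18]).

**(W)** A family of $m$ real polynomials of degree at most $\Delta$ in $\ell\le m$ variables has at most $(8e\Delta m/\ell)^\ell$ sign patterns in $\{-1,0,1\}^m$ (Warren's bound, in the form given in [17]).

**(JL)** For any $m\ge2$ points of a Euclidean space there is a linear map into $\mathbb R^k$, with $k\le C\log m$, that changes their pairwise distances by factors in $[1/2,3/2]$ [21].

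**(F)** Let $m\ge2$, and let $\mu_1,\dots,\mu_m\in\mathbb R^N$ satisfy

$$4\epsilon^2\le\|\mu_i-\mu_j\|^2\le\tfrac12\sigma^2\log m\qquad(i\ne j).$$

Then every estimator based on $Y\sim\mathcal N(\mu_i,\sigma^2I)$ has mean square error at least $\epsilon^2/5$ for some $i$. This is Fano's inequality for $m\ge16$, and the two-point bound with Pinsker's inequality for $m<16$ [19, Ch. 2].

**(VG)** For $1\le d\le M/8$ there are $m\ge2$ vectors in $\{0,1\}^M$ with exactly $d$ ones, pairwise Hamming distances at least $d/2$, and $\log m\ge\frac d8\log(1+\frac M{2d})$ (sparse Varshamov–Gilbert lemma [20]).

### A.2 Proof of Lemma 3.1

With $z=q^{-1}$, an element of $\mathcal U_{n,A}$ has the transfer function

$$\frac{p(z)}{A(z)}+\frac{z^{-1}\tilde p(1/z)}{A(1/z)}=\frac{p(z)A(1/z)+z^{-1}\tilde p(1/z)A(z)}{A(z)A(1/z)},\qquad\deg p,\deg\tilde p<n .$$

The numerator contains only the powers $z^{-n},\dots,z^{n-1}$. Hence $\mathcal U_{n,A}$ lies in the span of $g_0(\cdot-k)$, $-n\le k<n$, which is the RKHS of $k_\eta$. Since $\dim\mathcal U_{n,A}=2n$, the two spaces coincide. Multiplying two fractions of this form gives the second claim. ∎

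### A.3 Proof of Lemma 3.2

Let $\mathcal M_n=\bigcup_{A\in\mathcal A_n}\Psi\mathcal U_{n,A}$. This is a union of subspaces, and taking common denominators gives $\mathcal M_n-\mathcal M_m\subset\mathcal M_{n+m}$. Put $\xi=V/\sigma$ and

$$Z_n=\sup\{\langle\xi,x\rangle:\ x\in\mathcal M_n,\ \|x\|\le1\}.$$

*Step 1: the size of $Z_n$.* Let $n\le N$. By Assumption 2.1, $\Psi$ involves only the first $N$ entries of each half. The $j$th Taylor coefficient of $p/A$ is a polynomial of degree at most $j+1$ in the coefficients of $p$ and $A$. So each coordinate $x_t$ of $x\in\mathcal M_n$ is a polynomial of degree at most $N$ in $3n$ variables.

Apply (W) to the $N(2N+1)$ polynomials $x_t-j/N$, where $1\le t\le N$ and $|j|\le N$. There are at most $N^{Cn}$ sign patterns. Two points of the unit ball with the same pattern differ by at most $1/N$ in each coordinate. Choosing one point for each pattern that occurs gives

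$$\mathbb EZ_n\le\sqrt{2Cn\log N}+\mathbb E\|\xi\|_1/N\le\sqrt{C_1n\log N}$$

for an absolute constant $C_1$. For $n>N$ the final bound follows from $Z_n\le\|\xi\|$.

Each $Z_n$ is a 1-Lipschitz function of $\xi$. Put $W=\sup_n(Z_n-\sqrt{C_1n\log N}-\sqrt{2n})_+$. Gaussian concentration gives

$$\mathbb P(W>t)\le\sum_{n\ge1}e^{-(t+\sqrt{2n})^2/2}\le e^{-t^2/2}.$$

Hence $\mathbb EW^2\le2$, and $Z_n^2\le C_2n\log N+2W^2$ for all $n$, with $C_2$ absolute. We fix $\kappa=4C_2$.

*Step 2: the oracle inequality.* Write $\mu=\Psi g$ and $\hat x=\Psi\hat g\in\mathcal M_{\hat n}$. By Lemma 3.1, $\Psi\hat g_\eta$ tends to the orthogonal projection of $Y$ onto $\Psi\mathcal U_{n,A}$ as $c\to\infty$. Therefore $\inf J\le\|Y-x\|^2+\kappa\sigma^2n\log N$ for every $x\in\mathcal M_n$. Expanding the squares,

$$\|\hat x-\mu\|^2\le\|x-\mu\|^2+2\sigma Z_{n+\hat n}\|\hat x-x\|+\kappa\sigma^2(n-\hat n)\log N+\sigma^2.$$

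Also,

$$2\sigma Z_{n+\hat n}\|\hat x-x\|\le\tfrac12\|\hat x-\mu\|^2+\tfrac12\|x-\mu\|^2+4\sigma^2Z_{n+\hat n}^2.$$

The terms in $\hat n$ cancel, which leaves

$$\|\hat x-\mu\|^2\le3\|x-\mu\|^2+4\kappa\sigma^2n\log N+2\sigma^2+16\sigma^2W^2.$$

Take expectations and then the infimum over $x\in\mathcal M_n$. ∎

### A.4 Two Lemmas on All-Pass Filters

The first lemma is classical; compare [12].

**Lemma A.1.** There is an odd map $x\mapsto B_x$ from $\mathbb S^d$ to $\mathcal B_d$ whose Taylor coefficients $\beta_k(x)$ are continuous. Moreover,

$$\sum_{k\ge0}(k+1)\beta_k(x)^2\le d+1,\tag{A.1}$$

and $x\mapsto B_x(S)h$ is weakly continuous for each $h\in\ell_2(\mathbb N)$.

*Proof.* Let $\nu(x)B_x$ be the extremal function in (CF). Uniqueness implies that $B_x$ has real coefficients and that $B_{-x}=-B_x$.

The function $\nu$ is a norm and hence continuous. If $x_i\to x$, every locally uniform limit point of $\nu(x_i)B_{x_i}$ has the initial coefficients $x$ and norm at most $\nu(x)$. It therefore equals $\nu(x)B_x$. Montel's theorem now gives continuity of the coefficients.

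Since $|B|=1$ on the unit circle,

$$\sum_kk\beta_k^2=\frac1{2\pi i}\oint\frac{B'}B\,dz=\deg B,$$

which together with $\sum_k\beta_k^2=1$ proves (A.1).

The sequence $\beta(x)$ is bounded in $\ell_2$ and continuous in each coordinate, so it is weakly continuous. Hence each entry $\langle\beta(x),S^jh\rangle$ of $B_x(S)h$ is continuous. Since $\|B_x(S)h\|\le\|h\|$, the last claim follows. ∎

For a nominal response $w$, write $\Psi^w_\iota h=\Psi(w*E_\iota h)$.

**Lemma A.2.** Let Assumption 2.1 hold and let $w$ have order $r$. There are bounded linear maps $\Lambda_\pm:\ell_2(\mathbb N)\to\mathbb R^r$ with the following property. If $f\in\ell_2(\mathbb Z)$ and $B_\pm\in\mathcal B_d$ satisfy $\Lambda_\iota B_\iota(S)f_\iota=0$ for both signs, then

$$\rho_{2d+r}(w*f)\le\sum_{\iota=\pm}\|\Psi^w_\iota B_\iota(S)f_\iota\|.$$

*Proof.* Let $w\in\mathcal U_{r,A}$. For $h\in\ell_2(\mathbb N)$ put $\zeta_\iota=u*E_\iota h$ and $\theta_\iota=w*\zeta_\iota$. The signal $\zeta_+$ vanishes for $t\le0$, and $\zeta_-$ vanishes for $t\ge N$. Hence

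$$(\theta_+(-j))_{j\ge0}=\sum_{i\ge1}\zeta_+(i)S^{i-1}w_-,\qquad(\theta_-(N+1+j))_{j\ge0}=\sum_{i<N}\zeta_-(i)S^{N+1-i}w_+ .$$

Both sequences lie in the $r$-dimensional space $\mathcal K_{r,A}$. Let $\Lambda_+h$ and $\Lambda_-h$ be their coordinates in a fixed basis.

We claim that, for every $B\in\mathcal B_d$,

$$\Lambda_\iota h=0\quad\Longrightarrow\quad\|\Psi^w_\iota(Bh)\|\le\|\Psi^w_\iota h\|,\tag{A.2}$$

where $Bh$ is the product of power series. On the record, $\Psi^w_\pm h$ equals $\theta_\pm(t)$, and $\Psi^w_\pm(Bh)$ equals $\sum_k\beta_k\theta_\pm(t\mp k)$. If $\Lambda_+h=0$, then $\theta_+$ vanishes before the record. If $\Lambda_-h=0$, then $\theta_-$ vanishes after it. In either case the sum involves only values of $\theta_\pm$ inside the record. All-pass filtering is an isometry of $\ell_2(\mathbb Z)$, so (A.2) follows.

Next, $B(S)$ is the adjoint of multiplication by $B$ on $H^2$. Hence

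$$\tilde f_\iota=f_\iota-B_\iota\cdot B_\iota(S)f_\iota$$

is the orthogonal projection of $f_\iota$ onto $H^2\ominus B_\iota H^2$. This space consists of the fractions $p/A_\iota$ with $\deg p<\deg B_\iota$, where $A_\iota$ is the denominator of $B_\iota$.

It follows that $\tilde f=E_+\tilde f_++E_-\tilde f_-$ lies in $\mathcal U_{2d,A_+A_-}$. By Lemma 3.1, $w*\tilde f\in\mathcal U_{2d+r,AA_+A_-}$. Finally,

$$\Psi(w*f)-\Psi(w*\tilde f)=\sum_\iota\Psi^w_\iota\big(B_\iota\cdot B_\iota(S)f_\iota\big),$$

and (A.2) with $h=B_\iota(S)f_\iota$ completes the proof. ∎

### A.5 Proof of Theorem 3.1

Write $R=R^{\rm all}(\mathcal C)$, which is at most $N\sigma^2$. Fix $f\in\mathcal D$, a sign $\iota$ and an integer $d\ge1$. For $x\in\mathbb S^{d+r}$ put

$$\psi(x)=\Psi^w_\iota B_x(S)f_\iota\in\mathbb R^N,\qquad\ell(x)=\Lambda_\iota B_x(S)f_\iota\in\mathbb R^r .$$

Both maps are odd and continuous by Lemma A.1. The set $X=\{x:\ell(x)=0\}$ is compact and symmetric, and it is nonempty by (BU). Let $\delta=\min_X\|\psi\|$. We show that

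$$R\ge c_0\min\{\delta^2,\sigma^2d\}\tag{A.3}$$

for an absolute constant $c_0>0$. We may assume $\delta>0$.

*Step 1: many separated directions.* The map $\phi=\psi/\max\{\|\psi\|,\delta\}$ is odd and continuous, and $\|\phi\|=1$ on $X$. Let $\{z_1,\dots,z_m\}$ be a maximal subset of $\phi(X)$ with pairwise distances at least $1/8$. Every point of $\phi(X)$ is at distance less than $1/8$ from some $z_i$. Since $\phi(X)$ contains antipodal unit vectors, $m\ge2$.

Let $\mathcal Z=\{\pm z_1,\dots,\pm z_m\}$. Apply (JL) to $\mathcal Z\cup\{0\}$ to obtain a linear map $Q:\mathbb R^N\to\mathbb R^k$ with $k\le C\log m$. Define

$$H(x)=\sum_{z\in\mathcal Z}\Big(\tfrac18-\|\phi(x)-z\|\Big)_+Qz .$$

This map is odd and continuous.

Let $x\in X$. Some $z'\in\mathcal Z$ has a positive weight in $H(x)$. Every $z$ with a positive weight satisfies $\|z-z'\|<1/4$, and therefore

$$\|Qz-Qz'\|<3/8<1/2\le\|Qz'\|.$$

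All these vectors $Qz$ lie in a ball that misses the origin, so $H(x)\ne0$.

Thus $(H,\ell):\mathbb S^{d+r}\to\mathbb R^{k+r}$ has no zero, and (BU) forces $k>d$. We conclude that $\log m\ge c_1d$ for an absolute constant $c_1>0$.

*Step 2: the lower bound.* Put $\tau^2=\min\{\delta^2,c_1d\sigma^2/8\}$. Each $\tau z_i$ equals $\lambda\psi(x)$ for some $x\in X$ and $\lambda\in[0,1]$. By all-pass invariance, $\tau z_i\in\Psi\mathcal C$. For $i\ne j$,

$$\tau^2/64\le\|\tau z_i-\tau z_j\|^2\le4\tau^2\le\tfrac12\sigma^2\log m .$$

Now (F) gives $R\ge(\tau/16)^2/5$, which proves (A.3).

*Step 3: conclusion.* Choose $d=\lfloor R/(c_0\sigma^2)\rfloor+1$. Then $c_0\sigma^2d>R$, so (A.3) implies $\delta^2\le R/c_0$. This holds for both signs. Lemma A.2, applied to the two minimizing filters in $\mathcal B_{d+r}$, gives

$$\rho_{2d+3r}^2(w*f)\le4R/c_0 .$$

Since $f\in\mathcal D$ was arbitrary, $\Phi(\mathcal C)\le C(R+r\sigma^2)$. By Lemma 3.2,

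$$R\le\sup_{g\in\mathcal C}\mathcal R(\hat g,g)\le C\,\Phi(\mathcal C)\log N.$$

These inequalities give (7) and (8). ∎

### A.6 Proof of Theorem 3.2 and Corollaries 3.1 and 3.2

Let $\mathcal V$ be spanned by the right singular vectors of $I-L$ whose singular values are less than $1/2$. For $v\in\mathcal V$ we have $\|Lv\|\ge\|v\|/2$, so $\dim\mathcal V\le4\|L\|_F^2$. Also, $\operatorname{dist}(y,\mathcal V)\le2\|(I-L)y\|$ for every $y$. Hence

$$e_\iota:=\sum_{k\ge0}\frac{\operatorname{dist}^2(y_{\iota,k},\mathcal V)}{k+1}\le4\sum_{k\ge0}\frac{\varepsilon_{\iota,k}^2}{k+1}.$$

Young's inequality, applied to each of the $N$ output samples, gives

$$\sum_{\iota=\pm}\sum_{k\ge0}\|y_{\iota,k}\|^2\le N\|w*u\|_1^2\|f\|^2.\tag{A.4}$$

Put $d=\max\{r,\dim\mathcal V\}$ and fix $\iota$. Let $\Gamma:\ell_2(\mathbb N)\to\mathbb R^N$ have the columns $y_{\iota,k}/\sqrt{k+1}$. It is bounded by (A.4). Denote its singular values by $s_1\ge s_2\ge\cdots$, padded with zeros. Projecting its columns onto $\mathcal V$ gives an operator of rank at most $d$. By the Eckart–Young theorem,

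$$(d+1)s_{2d+1}^2\le\sum_{i>d}s_i^2\le e_\iota .$$

For $x\in\mathbb S^{3d}$ let $a(x)=(\sqrt{k+1}\,\beta_k(x))_{k\ge0}$. By Lemma A.1, $a$ is odd and weakly continuous, and $\|a(x)\|^2\le3d+1$. Moreover, $\Gamma a(x)=\Psi^w_\iota B_x(S)f_\iota$.

Require that $a(x)$ be orthogonal to the first $2d$ right singular vectors of $\Gamma$ and that $\Lambda_\iota B_x(S)f_\iota=0$. These are at most $2d+r\le3d$ odd continuous equations, so (BU) provides a solution $x$. For this $x$,

$$\|\Psi^w_\iota B_x(S)f_\iota\|^2\le(3d+1)s_{2d+1}^2\le3e_\iota .$$

Lemma A.2 now gives $\rho_{6d+r}^2(g)\le6(e_++e_-)$. Since $6d+r\le7r+24\|L\|_F^2$, Lemma 3.2 proves (9).

For Corollary 3.1, take any $L$ with a finite worst-case risk $R_L$ on $\mathcal C$. Then $\sigma^2\|L\|_F^2\le R_L$, and shift invariance gives $\varepsilon_{\iota,k}^2\le R_L$. Split the sum in (9) at $k_0=\lceil Ns\rceil$. The terms with $k<k_0$ contribute at most $CR_L\log(N+s)$. By (A.4), the other terms contribute at most $Ns\sigma^2/(k_0+1)\le\sigma^2$. Taking the infimum over $L$ proves the corollary.

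For Corollary 3.2, let $LY$ be the fitted output of KRM with the true covariance. Let $D$ be the operator $f\mapsto(I-L)\Psi(w*f)$. Then

$$R^{\rm Bayes}=\operatorname{tr}(DKD^T)+\sigma^2\|L\|_F^2,$$

and

$$\mathbb E_f\,\varepsilon_{\iota,k}^2\le\operatorname{tr}(DT_{\iota,k}KT_{\iota,k}^TD^T)\le\gamma R^{\rm Bayes}.$$

Take expectations in (9) and (A.4), and split the sum at $k_0$ as before. ∎

### A.7 Proof of Theorem 3.3

Let $\varphi_1,\dots,\varphi_M$ be the real orthonormal Fourier basis of $\mathbb R^M$, extended periodically. For each of the $m$ vectors $\omega$ in (VG), define the causal response

$$g_\omega(t)=\tau e^{-t/M}\sum_j\omega_j\varphi_j(t),\qquad t\ge0.$$

It lies in an $S$-invariant space of dimension at most $2d$, spanned by damped sines and cosines. Let $\mathcal C_\omega$ be the ball of radius $\|g_\omega\|$ in this space. Each $B(S)$ is a contraction that preserves the space, so $\mathcal C_\omega$ is all-pass invariant. Projecting $Y$ onto the image of the space under $\Psi$ shows that $R^{\rm lin}(\mathcal C_\omega)\le2d\sigma^2$.

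For $g(t)=e^{-t/M}h(t)$ in $\mathcal F_M$,

$$(1-e^{-2})\|g\|^2=\sum_{t=0}^{M-1}e^{-2t/M}h(t)^2.\tag{A.5}$$

With $\alpha'=\alpha/(1-e^{-2})$, it follows that for $\omega\ne\omega'$,

$$\tfrac12e^{-2}\alpha'\tau^2d\le\|\Psi(g_\omega-g_{\omega'})\|^2\le2\chi\alpha'\tau^2d.$$

Choose $\tau$ so that the right side equals $\frac12\sigma^2\log m$. By (F), every estimator has risk at least $\sigma^2\log m/(C\chi)$ at some $g_\omega$. Together with (VG), this proves the bound for $\mathcal C=\mathcal C_\omega$.

For the impulse input and $M=N$, the right side of (A.5) is $\|\Psi g\|^2$. Hence $\chi=1$ and $\alpha=1-e^{-2}$. Since $m\le2^N$, we also have $\|g_\omega\|^2\le\sigma^2\log m/(4\alpha)\le N\sigma^2$. ∎

### A.8 Proof of Proposition 3.1

Redefine $\mathcal M_n$ and $\rho_n$ using $\Psi\mathcal U_{n,A}+\mathcal E_{n,A}$. The support of $u$ was used only in Step 1 of Appendix A.3 and in Lemma A.2.

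Let $g\in\mathcal U_{n,A}$. The input outside the record contributes $e_{t-1}+e'_{N-t}$ to $(\Psi g)(t)$, where

$$e=\sum_{i\le0}u(i)S^{1-i}g_+,\qquad e'=\sum_{i>N}u(i)S^{i-N-1}g_- .$$

Both sequences lie in $\mathcal K_{n,A}$. So the new $\mathcal M_n$ does not change if $u$ is set to zero outside the record. It is parameterized by polynomials of degree at most $N$ in $5n$ variables, and the proof of Lemma 3.2 applies.

In Lemma A.2, take $\Lambda_\pm=0$. The values of $\theta_+$ before the record add

$$\Big(\sum_{i\le0}\theta_+(i)S^{1-i}\beta\Big)_{t-1}$$

to $\Psi^w_+(Bh)$. Since $S^k\beta\in H^2\ominus BH^2$ for $k\ge1$, this term belongs to $\mathcal E_{2d+r,AA_+A_-}$. The same holds for the values of $\theta_-$ after the record. After these two terms are subtracted, the norm bound in (A.2) holds. Lemma A.2 therefore holds for the new $\rho_n$, and Appendices A.5 and A.6 apply unchanged. ∎

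## References

[1] X. Fang and T. Chen. On kernel design for regularized non-causal system identification. arXiv:2307.13999, 2023.

[2] L. Ljung. *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

[3] G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46, 2010.

[4] T. Chen, H. Ohlsson and L. Ljung. On the estimation of transfer functions, regularizations and Gaussian processes – revisited. *Automatica*, 48, 2012.

[5] T. Chen. On kernel design for regularized LTI system identification. *Automatica*, 90, 2018.

[6] L. Blanken and T. Oomen. Kernel-based identification of non-causal systems with application to inverse model control. *Automatica*, 114, 2020.

[7] B. Mu, T. Chen and L. Ljung. On asymptotic properties of hyperparameter estimators for kernel-based regularization methods. *Automatica*, 94, 2018.

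[8] Y. Ju, B. Wahlberg and H. Hjalmarsson. Excess mean squared error of empirical Bayes estimators. arXiv:2503.11863, 2025.

[9] M. Chen and J. Zheng. XMSE-aware adaptive empirical Bayes estimation. arXiv:2606.26975, 2026.

[10] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Applied and Computational Harmonic Analysis*, 27, 2009.

[11] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.

[12] S. D. Fisher and C. A. Micchelli. The n-width of sets of analytic functions. *Duke Mathematical Journal*, 47, 1980.

[13] L. Baratchart and F. Seyfert. An $L^p$ analog to AAK theory for $p\ge2$. *Journal of Functional Analysis*, 191, 2002.

[14] L. Baratchart, S. Chevillard and T. Qian. Minimax principle and lower bounds in $H^2$-rational approximation. arXiv:1501.01161, 2015.

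[15] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 22, 2022.

[16] L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

[17] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[18] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] P. Rigollet and J.-C. Hütter. High-dimensional statistics. Lecture notes, arXiv:2310.19244, 2023.

[21] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.
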